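# Density Thresholds and a Limit Cycle in Structured Variational Inference for Community Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Yin, Wang and Sarkar introduced Variational Inference with Pairwise Structure (VIPS) and showed that it recovers a two-class Stochastic Blockmodel from random initializations when the average degree $d$ is at least of order $\sqrt n\log n$. We prove that a polynomially large degree is necessary, and we find the exponents. We assume two equal classes, a fixed ratio $p/q$, $\log n\ll d\ll n$, and model parameters held fixed at the truth or at suitable guesses. Let $d_*=n^{1/3}$ for the Bernoulli(1/2) initialization, and $d_*=n^{1/2}$ for i.i.d. initializations with mean different from $1/2$.

If $d\ll d_*$, then with high probability no iterate is ever correlated with the communities. The algorithm stays near a cycle of period six, alternating between its own random partition of the nodes and the all-ones vector. If $d\gg d_*$, it recovers the communities exactly within six meta iterations, without sample splitting. For degrees of order between $\sqrt n$ and $\sqrt{n\log n}$, this positive result needs an extra condition, which the true parameters satisfy when $p/q\le4$.

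## 1 Introduction

Variational inference replaces posterior computation by an optimization problem over a tractable family of distributions. The problem is usually non-convex, so guarantees for its global optimum say little about the algorithm that is actually run. The Stochastic Blockmodel (SBM) is one of the few models where the iterations themselves can be analyzed.

For mean-field variational inference (MFVI), informative initializations are well understood. Zhang and Zhou [3] obtained the minimax rate from a warm start. Li and Le [4] treated thresholded updates on sparse graphs, and Liu, Wang and Yue [5] proved optimality of spectrally initialized variational EM. For random initializations, Sarkar, Wang and Mukherjee [2] showed that MFVI succeeds with constant probability when $d\gg\sqrt n\log n$, and that biased initializations lead to trivial stationary points.

Yin, Wang and Sarkar [1] proposed VIPS to remove this defect. It pairs the nodes at random, gives each pair a joint distribution, and refreshes the three logits of that distribution in turn. Using a split of the graph into independent subgraphs, they prove convergence to the truth from both balanced and biased initializations when $d=\Omega(\sqrt n\log n)$. They describe this density assumption as a convenience for the analysis. One might therefore expect VIPS to work whenever $d\gg\log n$, as spectral clustering does [7].

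In this paper we show that it does not. Below the thresholds $n^{1/3}$ and $n^{1/2}$, the move that lets VIPS escape the all-ones vector becomes part of a trap, and further iterations never help. Hence the density assumption in Corollary 1 and Proposition 1(ii) of [1] cannot be improved by more than its logarithm. For the Bernoulli(1/2) initialization, the degree exponent can be lowered from $1/2$ to $1/3$, and no further. We know of no earlier lower bound for VIPS.

Periodic behavior of variational updates has been observed in a two-spin Ising model [6], and in population MFVI when the all-ones direction has a negative eigenvalue [2]. In our setting that eigenvalue is positive, and the cycle is produced by sampling noise acting on logits of different ages.

We borrow two ideas. The gain of a factor $\sqrt d$ per update is familiar from majority dynamics [8, 9], where Goel and Sah [10] recently reached every polynomial degree. Our Lemma 4 is a version of state evolution [11, 12, 13] for paired coordinates, proved by a leave-one-out argument (compare [14]).

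Section 2 describes the model and the algorithm. Section 3 states the results, and Section 4 discusses their limits. Complete proofs are in the appendices.

## 2 Preliminaries and the Algorithm

### 2.1 Preliminaries

There are $n=2N$ nodes in two equal communities $G_1,G_2$, with labels $v=\mathbf 1_{G_1}-\mathbf 1_{G_2}$. Edges $A_{ij}$ are independent, with probability $p=(1+b)\rho$ within a community and $q=(1-b)\rho$ across. Here $b\in(0,1)$ is fixed and $d=n\rho$.

The algorithm uses deterministic guesses $\hat p,\hat q$ through
$$t=\frac12\log\frac{\hat p(1-\hat q)}{\hat q(1-\hat p)},\qquad \lambda=\frac1{2t}\log\frac{1-\hat q}{1-\hat p}.$$
**Throughout the paper we assume**
$$\log n\ll d\ll n,\qquad t\to t_0\in(0,\infty),\qquad a:=1-\lambda/\rho\to a_0\in(0,b).\tag{1}$$
The last condition says that $q<\lambda<(p+q)/2$ with margins of order $\rho$. Up to a margin, this is the range in Proposition 2 of [1]. Put
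$$\gamma=\frac{b-a_0}{b+a_0}=\lim\frac{\lambda-q}{p-\lambda}\in(0,1).$$

The true parameters satisfy (1), since then $\lambda\sim(p-q)/\log(p/q)$. For them, $\gamma/(1+\gamma)=1/\log r-1/(r-1)$ with $r=p/q$. This decreases in $r$ and gives $\gamma>3/5$ when $p/q\le4$.

We encode membership probabilities $u\in[0,1]^n$ by spins $\sigma=2u-\mathbf 1$, and write
$$m(\sigma)=\frac{\langle\sigma,\mathbf 1\rangle}{n},\qquad s(\sigma)=\frac{\langle\sigma,v\rangle}{n},\qquad \|\sigma\|^2=\frac1n\sum_i\sigma_i^2 .$$
The $\ell_1$ distance from $u$ to the nearer of $\mathbf 1_{G_1},\mathbf 1_{G_2}$ is $\frac n2(1-|s(\sigma)|)$.

### 2.2 Variational inference with pairwise structure

Divide the nodes uniformly at random into $N$ ordered pairs $\pi=(z,y)$. Let $P_1$ and $P_2$ be the sets of first and second members, and let $w=\mathbf 1_{P_1}-\mathbf 1_{P_2}$. Define
$$h_i(\sigma)=2t\sum_{j\text{ outside the pair of }i}(A_{ij}-\lambda)\sigma_j,\qquad \kappa_\pi=2t(A_{zy}-\lambda).$$

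Each pair has three logits $X,Y,Z$, called $\theta^{10},\theta^{01},\theta^{11}$ in [1]. They start at zero. The states $00,10,01,11$ have spins $(-,-),(+,-),(-,+),(+,+)$ and weights proportional to $1,e^X,e^Y,e^Z$. Step $k\ge1$ refreshes one logit in every pair:
$$\begin{aligned}
X&\leftarrow h_z(\sigma^{k-1})-\kappa_\pi &&\text{if }k\equiv1\pmod 3,\\
Y&\leftarrow h_y(\sigma^{k-1})-\kappa_\pi &&\text{if }k\equiv2\pmod 3,\\
Z&\leftarrow h_z(\sigma^{k-1})+h_y(\sigma^{k-1}) &&\text{if }k\equiv0\pmod 3.
\end{aligned}\tag{2}$$
Then $\sigma^k_\pi$ is the mean spin under the current weights. Three steps form a *meta iteration*. This is Algorithm 1 of [1], run on the whole graph at every step. We write $m_k=m(\sigma^k)$ and $s_k=s(\sigma^k)$.

The entries of $u^0$ are i.i.d. and independent of the graph and the pairing. We consider two starts.

- **Balanced:** the law is Bernoulli(1/2). Set $d_*=n^{1/3}$.
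- **Biased:** the law is any fixed law on $[0,1]$ with mean $\mu\ne1/2$. This includes $u^0=\mathbf 0$ and $u^0=\mathbf 1$. Set $d_*=n^{1/2}$.

## 3 Main results

**Theorem 1 (Failure below the threshold).** Assume (1) and $d/d_*\to0$. Then $\sup_{k\ge0}|s_k|\to0$ in probability.

Moreover, let $k_0=3$ if $\mu>1/2$ and $k_0=6$ otherwise. There are vectors $\chi_1,\dots,\chi_6$, determined by the graph and the pairing, with $\chi_3=\mathbf 1$ and $\chi_4=\chi_5=\chi_6=w$, such that
$$\sup_{j\ge0}\ \max_{1\le r\le6}\ \|\sigma^{k_0+6j+r}-\chi_r\|\to0\quad\text{in probability.}$$

**Remark 1.** The suprema are over all time. Every iterate has $\ell_1$ error $n/2-o_P(n)$, so no stopping rule helps. At the ends of successive meta iterations, $u$ alternates between approximately $\mathbf 1_{P_1}$ and approximately $\mathbf 1$.

*Proof sketch.* Suppose that all three logits were just computed from $w$. If $d\ll\sqrt n$, the next value of $Y$ is dominated by noise and is asymptotically independent of the stored $X$ and $Z$. This mismatch favors state $11$ over state $00$, and creates a mean spin $m_{\rm cyc}\in(0,1/2)$. With $U=2tad$, the steps run as follows.

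| Step | Logit refreshed | Its new size | Iterate |
|---|---|---|---|
| $k+1$ | $X$ | order $\sqrt d$ | signs of $h(w)$ |
| $k+2$ | $Y$ | order $\sqrt d$ | mean spin $m_{\rm cyc}$ |
| $k+3$ | $Z$ | $2m_{\rm cyc}U$ | $\mathbf 1$ |
| $k+4$ | $X$ | $U$ | $w$ |
| $k+5,\ k+6$ | $Y,\ Z$ | $o(d)$ | $w$ |

Because $2m_{\rm cyc}<1$, step $k+4$ overrides everything learned so far.

A balanced start has one chance to avoid this. Its correlation after two steps is of order $d/\sqrt n$, which beats the noise in the third step precisely when $d\gg n^{1/3}$. Details are in Appendix B. ∎

To control infinitely many steps, we exhibit a trapping region. Let $\mathcal W_\epsilon$ be the set of $\sigma\in[-1,1]^n$ with $|\sigma_i-w_i|\le d^{-2}$ at all but $\epsilon n/d$ nodes.

**Proposition 1 (Trapping region).** Assume (1) and $d=o(\sqrt n)$. For every sufficiently small fixed $\epsilon>0$, with probability tending to one, the following holds for all runs of (2) and all positive multiples $k$ of three. If $\sigma^{k-2},\sigma^{k-1},\sigma^k\in\mathcal W_\epsilon$, then
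$$\sigma^{k+4},\sigma^{k+5},\sigma^{k+6}\in\mathcal W_\epsilon\qquad\text{and}\qquad\max_{1\le r\le6}\|\sigma^{k+r}-\chi_r\|\le C\sqrt\epsilon .$$
The constant $C$ does not depend on $\epsilon$.

The next theorem shows that both exponents are exact.

**Theorem 2 (Recovery above the threshold).** Assume (1), $d/d_*\to\infty$, and at least one of
$$\text{(i) }\gamma>3/5,\qquad\text{(ii) }d\ll\sqrt n,\qquad\text{(iii) }d\gg\sqrt{n\log n}.$$
There is $c>0$ such that, with probability tending to one, for one choice of $v^*\in\{v,-v\}$,
$$\|\sigma^k-v^*\|_\infty\le e^{-cd}\qquad\text{for all }k\ge18 .$$

Combining the two theorems gives a regime in which the initialization decides the outcome.

**Corollary 1.** Assume (1) and $n^{1/3}\ll d\ll n^{1/2}$, and fix $\mu\ne1/2$. With probability tending to one, on the same graph and pairing, VIPS recovers the communities exactly from a Bernoulli(1/2) start and never correlates with them from a Bernoulli($\mu$) start.

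**Remark 2.** The interaction within a pair enters (2) only through $\kappa_\pi$, and our proofs remain valid when $\kappa_\pi$ is replaced by zero. If, in addition, all three logits are refreshed from the same vector, the update becomes the mean-field rule $\sigma\leftarrow\tanh(h(\sigma)/2)$. Both the escape from trivial points and the cycle therefore come from the staggered schedule.

## 4 Discussion

For fixed parameters satisfying (1), VIPS needs degree exponent $1/3$ from a balanced start and $1/2$ from a biased start. Below these values it fails, although exact recovery by other methods is easy.

The condition on $\gamma$ is used only in a narrow window. The proof shows that no condition is needed when $\mu<1/2$, and that $\gamma>1/4$ suffices when $\mu>1/2$. The balanced start needs $\gamma>3/5$ only when $d\asymp\sqrt n$. We do not know whether these remaining conditions can be removed.

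We have not treated the critical scale $d\asymp d_*$, or the variant of [1] that updates $\hat p,\hat q$ during the run. All results are asymptotic.

## Appendix A. Basic Form of the Updates

Expectations over the graph are conditional on the pairing and the start. We use the following conventions.

- "Most" means all but $o_P(n)$.
- $x\approx x'$ means that the root mean square of $x-x'$ is $o_P(1)$.
- $x\asymp_P x'$ means that both $x/x'$ and $x'/x$ are $O_P(1)$.
- The *class* of a pair is $(v_z,v_y)$, and the pair is *mixed* if $v_z\ne v_y$. Each class contains $N/4+O_P(\sqrt n)$ pairs.

Let $H_{ij}=(A_{ij}-\mathbb EA_{ij})/\sqrt d$ for $i,j$ in different pairs, and $H_{ij}=0$ otherwise. Since $\mathbb EA_{ij}-\lambda=\rho(a+bv_iv_j)$,
$$h_i(\sigma)=2t\Big\{d\big(a\,m(\sigma)+b\,s(\sigma)v_i\big)+\sqrt d\,(H\sigma)_i\Big\}+O(\rho).\tag{A.1}$$

In the first two steps $Z=0$, and so
$$\sigma^1_\pi=(1,-1)f(X),\qquad\sigma^2_\pi=(1,-1)F(X,Y),$$
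$$f(x)=\frac{e^x-1}{e^x+3},\qquad F(x,x')=\frac{e^x-e^{x'}}{2+e^x+e^{x'}}.$$
In particular, $m_1=m_2=0$ exactly. With $L(x)=\log(2+e^x)$, differentiation gives
$$f'(x)\asymp e^{-|x|},\qquad\partial_1F(x,x')\asymp e^{-|x-L(x')|},\qquad-\partial_2F(x,x')\asymp e^{-|x'-L(x)|}.\tag{A.2}$$

If $\sigma\in[-1,1]^n$ is independent of $H$, Bernstein's inequality gives $\|H\sigma\|_\infty=O_P(\sqrt{\log n})=o_P(\sqrt d)$. For a biased start, the first step thus gives $X=2tad(2\mu-1)+o_P(d)$ uniformly over pairs. Also $\|h(w)\|_\infty=o_P(d)$. Hence, with high probability and up to $O(e^{-cd})$ in each coordinate,
$$\sigma^1=\sigma^2=\sigma^3=w\quad\text{if }\mu>\tfrac12,\qquad\qquad\sigma^1=-w/3\quad\text{if }\mu<\tfrac12.\tag{A.3}$$
The form of $\sigma^1$ was already observed in [1].

## Appendix B. Proofs of Main Results

We begin with three standard facts.

**Lemma 1.**

(a) With probability $1-O(n^{-3})$, $\|H\|_{\rm op}\le C$ and all degrees are at most $2d$.

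(b) Let $S$ be a sum of independent, uniformly bounded variables with $\operatorname{Var}S\asymp d$. Then $\mathbb Ee^{-|S-\ell|}\le C/\sqrt d$ for all $\ell$. If $|\ell-\mathbb ES|\le K\sqrt d$, then also $\mathbb Ee^{-|S-\ell|}\ge c_K/\sqrt d$.

(c) Let $W_i\in[0,1]$ be functions of independent variables, each of which affects at most $r$ of the $W_i$. Then
$$\operatorname{Var}\sum_iW_i\le r\sum_i\operatorname{Var}W_i,\qquad\mathbb Ee^{\sum_iW_i/r}\le e^{2\sum_i\mathbb EW_i/r}.$$

*Proof.* (a) Theorem 5.2 of [15] states that a graph with independent edges of probability at most $d'/n$, where $d'\ge\log n$, satisfies $\|A-\mathbb EA\|_{\rm op}\le C_r\sqrt{d'}$ with probability at least $1-n^{-r}$. The degree bound follows from Chernoff's inequality.

(b) By the Berry–Esseen theorem, interval probabilities for $S$ are within $C/\sqrt d$ of their Gaussian values. Sum over unit intervals for the upper bound. For the lower bound, use an interval of large constant length around $\ell$.

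(c) Each nonconstant Hoeffding component occurs in at most $r$ summands, which gives the variance bound. Finner's inequality [16] states that $\mathbb E\prod\phi_i\le\prod(\mathbb E\phi_i^r)^{1/r}$ for nonnegative functions with this dependence. Take $\phi_i=e^{W_i/r}$ and use $e^x\le1+2x$ on $[0,1]$. ∎

### B.1 Growth of the signal

In this subsection $\tau^0$ is either $w$ or the balanced start. The *type* of a pair is $(v_\pi,\tau^0_\pi)$. We condition on two events: the counts of the possible types differ by at most $K\sqrt n$, and $|s(\tau^0)|\ge1/(K\sqrt n)$. By the central limit theorem, their probability tends to one as $n\to\infty$ and then $K\to\infty$. Constants may depend on $K$. We name the communities so that $s(\tau^0)>0$.

Call $\varphi$ a *sigmoid centered at $\ell$* if $|\varphi|\le1$ and $0\le\varphi'(x)\le e^{-|x-\ell|}$. Let
$$h^\pm=2t\sum_j(B_j-\lambda)\tau^0_j,\qquad\Delta(\varphi)=\mathbb E\varphi(h^+)-\mathbb E\varphi(h^-),$$
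where the $B_j$ are independent Bernoulli$(\rho(1\pm bv_j))$ variables.

**Lemma 2 (One update).**

(a) Every sigmoid satisfies $0\le\Delta(\varphi)\le C\sqrt\rho$. If $\varphi'(x)\ge ce^{-|x|}$, then $\Delta(\varphi)\ge c'\sqrt\rho$.

(b) For $\circ,\circ'\in\{z,y\}$, with the supremum taken over sigmoids centered at zero,
$$\mathbb E\sup_\varphi\Big|\frac1N\sum_\pi v_{\circ'}\,\varphi(h_\circ(\tau^0))-\tfrac12\Delta(\varphi)1\{\circ=\circ'\}\Big|=O(n^{-1/2}+\rho)=o(\sqrt\rho).$$

(c) For $\tau^0=w$, the vector $\zeta=\tanh(h(w)/2)$ satisfies $s(\zeta)\asymp_P\sqrt\rho$, with $s(\zeta)>0$ with high probability, and $m(\zeta)=o_P(\sqrt\rho)$.

*Proof.* (a) Let $R=ns(\tau^0)/2\asymp\sqrt n$. Set aside $R$ nodes with $v_j=\tau^0_j=1$ and $R$ nodes with $v_j=\tau^0_j=-1$. Among the remaining nodes, each spin value occurs equally often in the two communities. Their contribution $S$ therefore has the same law in $h^+$ and $h^-$.

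Couple the other $2R$ variables monotonically. Then $h^\pm=S+V^\pm$, where $V^+\ge V^-$ are independent of $S$ and $\mathbb E(V^+-V^-)=4tR(p-q)\asymp\sqrt n\rho$. Thus
$$\Delta(\varphi)=\mathbb E\int_{V^-}^{V^+}\varphi'(S+x)\,dx .$$
Lemma 1(b) gives the upper bound, since $\sqrt n\rho/\sqrt d=\sqrt\rho$.

For the lower bound, note that $|\mathbb ES|=O(\sqrt n\rho)=o(\sqrt d)$. Given that any specified one of the $2R$ variables differs in the coupling, Markov's inequality gives $|V^\pm|\le\sqrt d$ with probability $1-o(1)$. Now apply the lower bound in Lemma 1(b).

(b) The field $h_i(\tau^0)$ differs from a copy of $h^{v_i}$ only by the two terms from its own pair, which cost $O(\rho)$ in expectation. Together with the type counts, this gives the mean. Uniformly in $\varphi$, the deviation from the mean is at most
$$\int e^{-|x|}\,|\Gamma(x)-\mathbb E\Gamma(x)|\,dx,\qquad\Gamma(x)=\frac1N\sum_\pi v_{\circ'}1\{h_\circ(\tau^0)>x\}.$$
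By Lemma 1(c), $\operatorname{Var}\Gamma(x)=O(1/n)$.

(c) The claim about $s(\zeta)$ follows from (a) and (b). Since $m(w)=0$, the variables $h^-$ and $-h^+$ have the same law. As $\tanh$ is odd, $m(\zeta)=O_P(n^{-1/2}+\rho)$. ∎

We have $\sum_\pi|\kappa_\pi|=O_P(d)$, so dropping $\kappa$ changes a one-step average by $O_P(\rho)$. Lemma 2 therefore gives
$$|s_1|\asymp_P\sqrt\rho\quad\text{for the balanced start},\qquad|s_2|\asymp_P\sqrt\rho\quad\text{if }\mu<\tfrac12 .\tag{B.1}$$
For the second claim, use (A.3) and apply the lemma with $t/3$ in place of $t$.

**Lemma 3 (Two updates).** For the balanced start and $d=o(\sqrt n)$, we have $|s_2|\asymp_Pd/\sqrt n$.

*Proof.* The maps $f$ and $F$ are Lipschitz and degrees are $O(d)$. Dropping $\kappa$ thus changes $s_2$ by $O_P(d^2/n)=o_P(d/\sqrt n)$. After dropping it,
$$ns_2=\sum_\pi(v_z-v_y)F(X_\pi,Y_\pi),\qquad X_\pi=h_z(\sigma^0),\qquad Y_\pi=2t\sum_{\pi'\ne\pi}(A_{yz'}-A_{yy'})f(X_{\pi'}),$$
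where $\pi'=(z',y')$. Let $\mathcal G$ be the event that $|f(X_\pi)|\ge1/4$ for at least half of the pairs. By Lemma 1(b,c), $\mathbb P(\mathcal G^c)\le e^{-cn}$.

**Variance.** Let $T$ be the conditional expectation of $ns_2$ given all edges that meet $P_1$. These edges determine every $X_\pi$. The conditional variance of $ns_2$ is $O(n)$ by Lemma 1(c).

Flip one edge that meets $P_1$. This changes $X_{\pi'}$ for a set $J$ of at most two pairs. If $\pi$ contains no endpoint of the edge, then $Y_\pi$ changes by at most
$$C\sum_{\pi'\in J}(A_{yz'}+A_{yy'})e^{-|X_{\pi'}|}.$$
On $\mathcal G$, the other edges from $y$ into $P_2$ contribute to $Y_\pi$ an independent sum of variance $\asymp d$. By (A.2) and Lemma 1(b), averaging over these edges gains a factor $C/\sqrt d$.

Hence, on $\mathcal G$ and the degree event, $T$ changes by at most $C+C\sqrt d\sum_{\pi'\in J}e^{-|X_{\pi'}|}$. The expected squared change is $O(\sqrt d)$, including the contribution of the exceptional events. The Efron–Stein inequality gives $\operatorname{Var}T=O(n^2\rho\sqrt d)$. Therefore
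$$s_2-\mathbb Es_2=O_P(d^{3/4}/\sqrt n).$$

**Mean.** Fix $\pi=(z,y)$. Let $\hat X$ be the first logits in the graph obtained by resampling all edges at $z$ and $y$. Put
$$\nu_{z'}=2tf(\hat X_{\pi'}+2t\sigma^0_y),\qquad\nu_{y'}=-2tf(\hat X_{\pi'}).$$
The term of $\pi'$ in $Y_\pi$ equals $A_{yz'}\nu_{z'}+A_{yy'}\nu_{y'}$, unless at least two of the original and resampled edges between $\pi$ and $\pi'$ are present. That event has probability $O(\rho^2)$. Hence
$$\mathbb EF(X_\pi,Y_\pi)=\mathbb EF(h^{v_z},Y^{v_y})+O(n\rho^2),\qquad Y^\vartheta=\sum_jB_j\nu_j .$$
Here $B_j\sim{\rm Bernoulli}(\rho(1+b\vartheta v_j))$, and $h^\pm$, $\hat X$ and the $B_j$ are independent. The error $n\rho^2$ is $o(d/\sqrt n)$.

By Lemma 2(a), replacing $h^{v_z}$ by $h^+$ costs $O(\sqrt\rho)$. With $\varphi=-F(h^+,\cdot)$, the type counts give
$$\mathbb Es_2=\frac18\sum_{\sigma^0_y=\pm1}\int_{-1}^1\frac{d}{d\vartheta}\mathbb E\varphi(Y^\vartheta)\,d\vartheta+o(d/\sqrt n).\tag{B.2}$$

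Let $Q(x)=\mathbb E[\varphi(Y^\vartheta+x)-\varphi(Y^\vartheta)\mid\hat X,h^+]$. Differentiate in the Bernoulli parameters. Each $B_j$ vanishes except with probability $O(\rho)$, so
$$\frac d{d\vartheta}\mathbb E\varphi(Y^\vartheta)=b\rho\,\mathbb E\sum_jv_jQ(\nu_j)+O(n\rho^2).$$

When $\hat X$ satisfies $\mathcal G$, Lemma 1(b) gives $0\le Q'\le C/\sqrt d$. The random functions
$$\varphi_1(x)=\sqrt d\,Q\big(2tf(x+2t\sigma^0_y)\big),\qquad\varphi_2(x)=-\sqrt d\,Q\big(-2tf(x)\big)$$
are then bounded multiples of sigmoids centered at zero. Lemma 2(b) is uniform over such functions. It shows that the derivative equals
$$\frac{b\rho N}{2\sqrt d}\,\mathbb E[\Delta(\varphi_1);\mathcal G]+o(d/\sqrt n).$$

It remains to prove $\mathbb E[\Delta(\varphi_1);\mathcal G]\asymp\sqrt\rho$. Lemma 2(a) gives nonnegativity and the upper bound. For the lower bound, write
$$\mathbb E[Y^\vartheta\mid\hat X]=\rho\sum_j\nu_j+b\vartheta\rho\sum_jv_j\nu_j .$$
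The first term has expected absolute value $O(\sqrt d)$ by Lemma 1(b). The second has expected absolute value $O(d\sqrt\rho)=o(\sqrt d)$ by Lemma 2. Also $\mathbb E|L(h^+)|=O(\sqrt d)$.

By Markov's inequality, with probability at least $1/2$ the lower bound of Lemma 1(b) applies and gives $Q'\ge c/\sqrt d$ on $[-2t,2t]$. In that case $\varphi_1'(x)\ge ce^{-|x|}$, so $\Delta(\varphi_1)\ge c\sqrt\rho$. Substituting in (B.2) yields $\mathbb Es_2\asymp d/\sqrt n$. ∎

### B.2 The noise

Call a random family of vectors *tame* if the following holds for each $\eta>0$, with probability tending to one. Every member is within $\eta$, in the norm $\|\cdot\|$, of some $\sigma'$ with $\|H\sigma'\|_\infty\le\eta\sqrt d$.

The vectors $w$ and $\mathbf 1$ are tame. So is any family that is uniformly within $o_P(1)$ of a tame family. By (A.1), Lemma 1(a) and Markov's inequality, for each fixed $\eta>0$ and uniformly over a tame family,
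$$\#\big\{i:\ |h_i(\sigma)-2td(a\,m(\sigma)+b\,s(\sigma)v_i)|>\eta d\big\}=o_P(n/d).\tag{B.3}$$
The operator norm alone gives only $O(n/d)$ here, which would not suffice for Proposition 1.

Let $\tau^0$ be $w$, $-w$ or the balanced start. For $k\le r\le3$, consider the recursion
$$x^k=H\tau^{k-1},\qquad\tau^k_\pi=\Phi_k(x^1_\pi,\dots,x^k_\pi).$$
Each $\Phi_k$ takes values in $[-1,1]^2$ and is constant on the cells of a finite hyperplane arrangement.

We define limiting variables for a single pair, denoted by the same letters. The pair $\tau^0$ has the law of the start, $\tau^k=\Phi_k(x^1,\dots,x^k)$, and
$$x^k_\circ=g^k_\circ+\sum_{l<k}\beta_{kl}\tau^{l-1}_\circ,\qquad\beta_{kl}=\frac12\,\mathbb E\sum_{\circ\in\{z,y\}}\frac{\partial\Phi_{k-1,\circ}}{\partial x^l_\circ}.\tag{B.4}$$
The centered Gaussian vectors $g_z,g_y$ are independent of each other and of $\tau^0$, with
$$\mathbb Eg^k_\circ g^l_\circ=\tfrac12\mathbb E\langle\tau^{k-1},\tau^{l-1}\rangle .$$
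Expected derivatives are understood through Gaussian integration by parts. The labels $v_z,v_y$ are uniform signs, independent of each other and of everything else.

**Lemma 4 (State evolution).** Suppose the Gaussian covariance is nonsingular. Then the empirical law of $(v_\pi,\tau^0_\pi,x^1_\pi,\dots,x^r_\pi)$ converges in probability to the law above. Each $\tau^k$ is tame. The last map $\Phi_r$ may also depend on $v_\pi$.

*Proof.* First suppose that the maps are smooth, with bounded first and second derivatives. Write $|\cdot|_2$ for the Euclidean norm.

Let $I$ consist of the nodes of one or two pairs. Let $\tilde H$ be $H$ with the rows and columns in $I$ set to zero, and let tildes denote the corresponding recursion. For $j\notin I$,
$$x^l_j-\tilde x^l_j=\sum_{i'\in I}H_{ji'}\tau^{l-1}_{i'}+\big(\tilde H(\tau^{l-1}-\tilde\tau^{l-1})\big)_j .\tag{B.5}$$
When $\|H\|_{\rm op}\le C$, induction gives $|(x^l-\tilde x^l)_{I^c}|_2+|\tau^l-\tilde\tau^l|_2\le C'$. Thus, for $i\in I$,
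$$|(H\tau^k)_i|\le|(H\tilde\tau^k)_i|+C''.$$
Row $i$ of $H$ is independent of $\tilde\tau^k$. Bernstein's inequality and a union bound give
$$\|H\tau^k\|_\infty=O_P(\sqrt{\log n}).\tag{B.6}$$

We prove the limit law by induction on $k$. For $i\in I$,
$$x^k_i=\sum_{j\notin I}H_{ij}\tilde\tau^{k-1}_j+\sum_{j\notin I}H_{ij}(\tau^{k-1}_j-\tilde\tau^{k-1}_j)+O(d^{-1/2}).$$
Given $\tilde H$, the first sums are independent for different $i$, and their summands are $O(d^{-1/2})$. For $i,j$ in different pairs, $n\mathbb EH_{ij}^2=1+bv_iv_j+o(1)$. By the induction hypothesis, which includes independence from the labels, their covariances converge to those of $g$. The multivariate central limit theorem applies.

In the second sum, expand $\Phi_{k-1}$ around the tilde variables. The remainders have total absolute value $O(1)$, so they contribute $O(d^{-1/2})$. Let $J^l$ be the Jacobian in $x^l$. It is block diagonal over pairs and is a function of $\tilde H$.

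The first part of (B.5) contributes
$$\sum_{i'\in I}\tau^{l-1}_{i'}\sum_{j,j'\notin I}H_{ij}J^l_{jj'}H_{j'i'} .$$
The inner sum has conditional variance $O(1/d)$, and its conditional mean tends to $\beta_{kl}1\{i=i'\}$. This gives the correction in (B.4).

The second part of (B.5) vanishes for $l=1$. For $l=2$ it contributes $\sum_{j,j'\notin I}H_{ij}R_{jj'}e_{j'}$, where $R=J^2\tilde H$ and $e=\tau^1-\tilde\tau^1$. The matrix $R$ has bounded operator norm and vanishes within pairs. Given $\tilde H$, the value of $e$ on a pair depends only on the edges between that pair and $I$, and $\mathbb Ee_j^2=O(1/n)$.

Split $e$ into its conditional mean and a centered part. The mean contributes conditional variance $O(|R\,\mathbb Ee|_2^2/n)=O(1/n)$. The centered part gives an off-diagonal quadratic form in independent centered blocks. Its second moment is $O(\|R\|_F^2/n^2)=O(1/n)$. Both are negligible.

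Thus any two pairs converge jointly to independent copies of (B.4), given their types. Chebyshev's inequality gives convergence of the empirical law.

For piecewise constant maps, convolve each $\Phi_k$ with a smooth kernel of radius $\eta$. As $\eta\to0$, the covariances and the coefficients $\beta_{kl}$ converge, by nonsingularity and integration by parts. The limit law gives no mass to the hyperplanes. Induction on $k$, using $\|H\|_{\rm op}\le C$, shows that the distance in $\|\cdot\|$ between the two recursions tends to zero as $n\to\infty$ and then $\eta\to0$. This proves the limit law, and (B.6) proves tameness. ∎

Since the limiting fields have a density, the convergence is uniform over translates of any fixed polyhedron. We may therefore shift the fields by amounts that depend on the graph.

Let ${\rm st}(X,Y,Z)\in\{\pm1\}^2$ be the spins of the state with the largest weight. The limits of $f$ and $F$ at large scale are
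$$f_\infty(x)=\begin{cases}1,&x>0,\\-1/3,&x<0,\end{cases}\qquad F_\infty(x,x')=\begin{cases}1\{x>0\},&x'<0,\\ \operatorname{sign}(x-x'),&x'>0.\end{cases}$$

**Lemma 5 (Drift toward the all-ones vector).** Lemma 4 applies to each of the following recursions.

(i) Let $\tau^0=w$, $\tau^1=\operatorname{sign}(x^1)$ and $\tau^2_\pi={\rm st}(x^1_z,\,x^2_y,\,x^1_z+x^1_y)$. Then $m(\tau^2)\to m_{\rm cyc}\in(0,1/2)$.

(ii) Let $\tau^0=-w$, $\tau^1_\pi=(-1,1)1\{x^1_y>0\}$ and $\tau^2_\pi={\rm st}(-\infty,\,x^1_y/3,\,x^2_z+x^2_y)$. Then $m(\tau^2)\to m_{\rm low}\in(0,1/6)$.

(iii) Let $\tau^0$ be balanced, $\tau^1_\pi=(1,-1)f_\infty(x^1_z)$, $\tau^2_\pi=(1,-1)F_\infty(x^1_z,x^2_y)$ and $\tau^3_\pi={\rm st}(x^1_z,\,x^2_y,\,x^3_z+x^3_y)$. Then $m(\tau^3)\to m_{\rm bal}\in(0,1/4)$.

*Proof.* In each case the limit is $\mathbb P(11)-\mathbb P(00)$. Nonsingularity follows from the covariances computed below.

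(i) By (B.4), $(x^1_z,x^1_y,x^2_y)=(g_1,g_2,g_3-\beta)$, with independent standard normals $g_1,g_2,g_3$ and $\beta=\sqrt{2/\pi}$. Put $S=g_1+g_2$. Then
$$\mathbb P(11)=\mathbb P(g_2>0,\ S>0,\ g_3<\beta+S),\qquad\mathbb P(00)=\mathbb P(g_1<0,\ S<0,\ g_3<\beta).$$
The symmetry $(g_1,g_2)\mapsto(-g_2,-g_1)$ gives
$$m_{\rm cyc}=\mathbb P(g_2>0,\ S>0,\ \beta<g_3<\beta+S)\in(0,\tfrac12).$$

(ii) Here $\operatorname{Var}g^2_\circ=\operatorname{Cov}(g^1_\circ,g^2_\circ)=1/2$, and the corrections cancel in $Z=x^2_z+x^2_y$. With $Y=x^1_y/3$, we get $\operatorname{corr}(Y,Z)=1/2$ and $\operatorname{corr}(Z,Z-Y)=5/(2\sqrt7)$. The Gaussian quadrant formula gives
$$m_{\rm low}=\frac1{2\pi}\Big(\arcsin\frac5{2\sqrt7}-\arcsin\frac12\Big)\in(0,\tfrac16).$$

(iii) Since $\tau^1_z+\tau^1_y=0$, the three arguments of ${\rm st}$ are
$$(X,Y,Z)=(X_0,Y_0,Z_0)+\tau^0_y\,(0,\beta,\beta')+\tau^0_z\,(0,0,\beta').$$
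Here $\beta=\frac{2}{3\sqrt{2\pi}}$ and $\beta'=\frac12\mathbb E[XF_\infty(X,Y)]$. The centered Gaussian vector $(X_0,Y_0,Z_0)$ has covariance
$$\Sigma=\begin{pmatrix}1&0&\omega_1\\0&5/9&\omega_2\\\omega_1&\omega_2&3/2\end{pmatrix},\qquad\omega_1=-\tfrac12\mathbb E[\tau^0_yF_\infty],\qquad\omega_2=\mathbb E[f_\infty F_\infty].$$
Note that $X$ and $Y$ are independent and symmetric.

We use the following comparison. If $g\sim\mathcal N(0,\Sigma)$, $\varepsilon$ is an independent uniform sign and $|\psi|\le1/2$, then
$$|\mathbb E\psi(g+\varepsilon\xi)-\mathbb E\psi(g)|\le\tfrac14\,\xi^T\Sigma^{-1}\xi .\tag{B.7}$$
Indeed, the first-order terms cancel. The second derivative of $\theta\mapsto\mathbb E\psi(g+\theta\xi)$ is at most $\frac12\xi^T\Sigma^{-1}\xi\cdot\mathbb E|g_1^2-1|$ in absolute value, where $g_1$ is standard normal, and $\mathbb E|g_1^2-1|<1$.

*The coefficients.* Given $Y$, the expectation of $XF_\infty$ is $(2\pi)^{-1/2}$ if $Y<0$, and lies in $[0,2(2\pi)^{-1/2}]$ if $Y>0$. So $0\le\beta'\le0.3$.

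The function $x'\mapsto\mathbb EF_\infty(X,x')$ decreases from $1/2$ to $-1$, and the density of $Y_0$ is at most $0.536$. So
$$0\le\omega_1\le\tfrac14\cdot\tfrac32\cdot2\beta\cdot0.536\le0.11 .$$

Splitting on the sign of $X$ gives $\omega_2=\frac7{12}-\frac12\mathbb P(|Y|>|X|)$. By (B.7) in two dimensions, this probability is within $0.032$ of $\frac2\pi\arctan\frac{\sqrt5}3=0.4077\ldots$. So $0.36\le\omega_2\le0.40$.

*Removing the shifts.* We have $\operatorname{Var}(Z_0\mid X_0,Y_0)=1.5-\omega_1^2-1.8\omega_2^2\ge1.19$. The two shift vectors therefore have $\xi^T\Sigma^{-1}\xi$ at most
$$1.8\beta^2+\frac{(\beta'-1.8\omega_2\beta)^2}{1.19}\le0.16\qquad\text{and}\qquad\frac{\beta'^2}{1.19}\le0.08 .$$
All the laws involved are centrally symmetric, and the even part of $1_{\{11\}}-1_{\{00\}}$ is bounded by $1/2$. Applying (B.7) twice shows that $m_{\rm bal}$ is within $0.06$ of its value $m_G$ for $(X_0,Y_0,Z_0)$.

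*The Gaussian value.* A centered trivariate Gaussian orthant has probability $\frac18+\frac1{4\pi}\sum\arcsin(\text{correlation})$, summed over the three pairs of coordinates.

State $11$ involves $(Z_0,\,Z_0-X_0,\,Z_0-Y_0)$, whose correlations lie in $[0.71,0.82]$, $[0.77,0.84]$ and $[0.54,0.68]$. State $00$ involves $(X_0,Y_0,Z_0)$, whose correlations lie in $\{0\}$, $[0,0.09]$ and $[0.39,0.44]$. Hence $0.134\le m_G\le0.184$, and $0.07\le m_{\rm bal}\le0.245$. ∎

We pass from these recursions to VIPS one step at a time. Suppose the refreshed logits, divided by $2t\sqrt d$, are $\approx$ the corresponding arguments of $f_\infty$, $F_\infty$ or ${\rm st}$. The limit law gives no mass to the discontinuities, so the VIPS iterate satisfies $\sigma\approx\tau^k$. Lemma 1(a) then gives $H\sigma\approx x^{k+1}$.

### B.3 Stability and the final steps

**Lemma 6 (Stability near $w$).** Fix $\epsilon\in(0,1)$. With probability tending to one, the following holds. Whenever $X,Y,Z$ are computed by (2) from any three vectors in $\mathcal W_\epsilon$, the resulting spins $\sigma$ satisfy
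$$\frac1n\sum_i|\sigma_i-\zeta_i|\le\frac{C\epsilon}{\sqrt d},$$
where $\zeta=\tanh(h(w)/2)$ and $C$ does not depend on $\epsilon$.

*Proof.* Fix a set $\mathcal B$ of $\lceil3\epsilon n/d\rceil$ nodes, and consider triples whose exceptional nodes lie in $\mathcal B$. Let $n_i$ be the number of neighbors of $i$ in $\mathcal B$, and write $h_i=h_i(w)$. On the degree event, each logit of $\pi$ differs from the corresponding entry of $(h_z,h_y,h_z+h_y)$ by at most
$$r_\pi=C(n_z+n_y+A_{zy}+\epsilon).$$

At the unperturbed logits, the log-odds of a node $i\in\pi$ equal $h_i$. The perturbation changes them by at most $2r_\pi$. So $|\sigma_i-\zeta_i|\le2W_i$, where
$$W_i=\tfrac12\big[\tanh(h_i/2+r_\pi)-\tanh(h_i/2-r_\pi)\big]\in[0,1].$$

For $i\notin\mathcal B$, condition on $A_{zy}$ and on the edges that meet $\mathcal B$. Lemma 1(b) gives $\mathbb EW_i\le C\,\mathbb Er_\pi/\sqrt d\le C\epsilon/\sqrt d$. Each edge affects at most four of the $W_i$. By Lemma 1(c),
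$$\mathbb P\Big(\sum_{i\notin\mathcal B}W_i>C'\epsilon n/\sqrt d\Big)\le e^{-\epsilon n/\sqrt d}.$$
There are $\exp\{O(n\log d/d)\}$ choices of $\mathcal B$, so a union bound applies. The nodes of $\mathcal B$ add $O(\epsilon/d)$ to the average. ∎

Let $\alpha_+$ be the average spin on $G_1$, and let $\alpha_-$ be minus the average spin on $G_2$. Put $D_\pm=\alpha_\pm+\gamma\alpha_\mp$. By (A.1) and Lemma 1(a), at most nodes with label $\pm$,
$$h_i(\sigma)=\pm\,t(a+b)\,d\,\big(D_\pm(\sigma)+o(1)\big).\tag{B.8}$$

**Lemma 7 (Final steps).** Let $k$ be a fixed multiple of three. Suppose that after step $k$:

1. $Z\to-\infty$ on most pairs of class $(-,-)$, $Z=o(d)$ on most mixed pairs, and $Y=o(d)$ on most pairs;
2. in each class, $v_yY\to\infty$ on a fraction at least $1/2-o_P(1)$ of the pairs;
3. $D_+(\sigma^k)$ and $D_-(\sigma^k)$ exceed a positive constant with probability tending to one.

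Then $\sigma^j\approx v$ for every fixed $j\ge k+3$.

*Proof.* We omit $o_P(1)$ terms, and statements about pairs refer to most pairs.

After step $k+1$ we have $v_zX\ge cd$. The four classes behave as follows.

- In class $(+,+)$, state $00$ has no weight, so the spin sum is nonnegative.
- Class $(+,-)$ is in state $10$.
- In class $(-,+)$, the average of $\sigma_y$ is nonnegative.
- In class $(-,-)$, $\sigma_z=-1$ and the average of $\sigma_y$ is nonpositive.

Hence $\alpha_+\ge\frac14(0+1+0)=\frac14$ and $\alpha_-\ge\frac14(1+1-1)=\frac14$.

After step $k+2$ we therefore also have $v_yY\ge cd$. Every class except $(+,+)$ is now in its true state, and class $(+,+)$ has nonnegative spin sum. So $\alpha_+\ge1/2$ and $\alpha_-=1$, which gives $\frac12+\gamma\le D_+\le D_-$.

Consider step $k+3$, measuring logits in units of $t(a+b)d$. In class $(+,+)$ we get $Z\ge1+2\gamma$, while $X,Y\le1+\gamma$. Mixed pairs have $Z\le0$, and class $(-,-)$ has $Z\le-2$. Every class is thus in its true state.

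From then on $D_\pm=1+\gamma$, and the same comparisons hold at each later step. ∎

### B.4 Proof of Proposition 1

All estimates are uniform over the triple $(\sigma^{k-2},\sigma^{k-1},\sigma^k)\in\mathcal W_\epsilon^3$, which determines the rest of the run. Let $x^1,x^2,\tau^1,\tau^2$ be as in Lemma 5(i). Set $\chi_1=\tau^1$ and $\chi_2=\tau^2$.

**Step $k+1$.** The three logits now come from vectors in $\mathcal W_\epsilon$. For such vectors $\|\sigma-w\|=O(d^{-1/2})$, and $m(\sigma),s(\sigma)=O_P(1/d+n^{-1/2})$. By (A.1),
$$(X,Z)/(2t\sqrt d)\approx(x^1_z,\ x^1_z+x^1_y).$$
By Lemma 6, $\sigma^{k+1}\approx\zeta\approx\chi_1$, so these iterates form a tame family. Since $d=o(\sqrt n)$, we have $\sqrt\rho=o(d^{-1/2})$. Lemmas 2(c) and 6 then give
$$|m_{k+1}|+|s_{k+1}|\le C\epsilon/\sqrt d .$$

**Step $k+2$.** By (A.1), $Y/(2t\sqrt d)\approx x^2_y+\delta(v_y)$ for two numbers $\delta(\pm)$ of size at most $C\epsilon$. So $\sigma^{k+2}\approx\chi^\delta$, where
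$$\chi^\delta_\pi={\rm st}\big(x^1_z,\ x^2_y+\delta(v_y),\ x^1_z+x^1_y\big).$$
Lemma 4 gives $\|\chi^\delta-\chi^{\delta'}\|^2\le C|\delta-\delta'|+o_P(1)$, uniformly in $\delta,\delta'$. It also shows that $\chi^\delta$ is tame for each fixed $\delta$. Using a finite net, the whole family is tame. Moreover,
$$\|\sigma^{k+2}-\chi_2\|\le C\sqrt\epsilon,\qquad m_{k+2}=m_{\rm cyc}+O(\epsilon),\qquad s_{k+2}=O(\epsilon).$$

**Step $k+3$.** Let $U=2tad$, and recall that $0<2m_{\rm cyc}<1$. For small $\epsilon$, (B.3) gives a constant $c>0$ such that
$$cU\le Z\le(1-c)U\qquad\text{and}\qquad|Y|\le cU/2$$
outside $o_P(n/d)$ pairs. Also $X=o(d)$ on most pairs. Hence $\sigma^{k+3}\approx\mathbf 1$, and these iterates are tame.

**Steps $k+4$ to $k+6$.** By (B.3), the new $X$ is at least $(1-c/2)U$ outside $o_P(n/d)$ pairs. Outside the exceptional pairs, state $10$ wins by a margin of order $d$. Therefore $\sigma^{k+4}\in\mathcal W_\epsilon$.

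The set $\mathcal W_\epsilon$ is tame, and $m,s=o_P(1)$ on it. So the next value of $Y$ is at most $cU/2$ outside $o_P(n/d)$ pairs, which gives $\sigma^{k+5}\in\mathcal W_\epsilon$. The same argument for $Z$ gives $\sigma^{k+6}\in\mathcal W_\epsilon$.

The events used here concern only the graph and the pairing, and do not depend on $k$. ∎

### B.5 Proof of Theorem 1

**Analysis of the first meta iteration.** We first record two approximations that do not assume $d\ll d_*$. Both follow from (A.1), (A.3), (B.1) and $m_1=m_2=0$.

For the balanced start with $d=o(\sqrt n)$, we have $\sqrt d\,s_1=o_P(1)$. In the notation of Lemma 5(iii), after three steps
$$\frac{(X,Y,Z)}{2t\sqrt d}\approx\Big(x^1_z,\ \ x^2_y,\ \ x^3_z+x^3_y+b\sqrt d\,s_2(v_z+v_y)\Big).\tag{B.9}$$
By Lemma 3, $\sqrt d\,|s_2|\asymp_P(d/d_*)^{3/2}$.

For $\mu<1/2$, after three steps $X\le-cd$. In the notation of Lemma 5(ii),
$$\frac{(Y,Z)}{2t\sqrt d}\approx\Big(x^1_y/3,\ \ x^2_z+x^2_y+b\sqrt d\,s_2(v_z+v_y)\Big).\tag{B.10}$$
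By (B.1), $\sqrt d\,|s_2|\asymp_Pd/d_*$.

Now assume $d\ll d_*$. The signal terms vanish in both cases. So $\sigma^1,\sigma^2,\sigma^3$ are tame, $s_1,s_2,s_3=o_P(1)$, and $m_3$ tends to $m_{\rm bal}>0$ or $m_{\rm low}>0$.

**Analysis of the second meta iteration.** By (B.3), after step 4 we have $X\ge cd$ and $|Y|,|Z|\le cd/2$ outside $o_P(n/d)$ pairs. As in the last part of Section B.4, it follows that $\sigma^4,\sigma^5,\sigma^6\in\mathcal W_\epsilon$ with high probability.

For $\mu>1/2$, (A.3) already gives $\sigma^1,\sigma^2,\sigma^3\in\mathcal W_\epsilon$.

**All later iterations.** Apply Proposition 1 inductively, on its single event. With probability tending to one, $\|\sigma^{k_0+6j+r}-\chi_r\|\le C\sqrt\epsilon$ for all $j$ and $r$. Since $\epsilon$ is arbitrary, the second claim follows. The first claim follows because $s(\chi_r)=o_P(1)$ for each $r$, and $s_k=o_P(1)$ for $k\le k_0$. ∎

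### B.6 Proof of Theorem 2

By passing to subsequences, we may assume that $d/\sqrt n$ has a limit in $[0,\infty]$. In each case below we name the communities so that the signal is positive. The limit laws of Lemma 4 are unchanged by this renaming. We again omit $o_P(1)$ terms.

We verify the hypotheses of Lemma 7, with $k=6$ if $\mu>1/2$ and $k=3$ otherwise. In every case, class $(+,+)$ will be in state $11$ after step $k$, and class $(-,-)$ will give no weight to $11$.

Let $p_{00}$ be the average weight of $00$ in class $(-,-)$. Over mixed pairs, let $\bar\sigma_+$ and $\bar\sigma_-$ be the average spins of the $G_1$ node and the $G_2$ node. Then
$$\alpha_+=\tfrac12(1+\bar\sigma_+),\qquad\alpha_-=\tfrac12(p_{00}-\bar\sigma_-).\tag{B.11}$$

Let $p_{\rm w}$ be the average weight, over mixed pairs, of the state in which both spins are wrong. Write $\sigma_\pm$ for the two spins in a state. The quantities $\gamma\sigma_+-\sigma_-$ and $\sigma_+-\gamma\sigma_-$ equal $-1-\gamma$ in the wrong state, and are at least $\gamma-1$ in the other three. Hence
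$$D_-\ge\gamma(1-p_{\rm w})-\tfrac12(1-p_{00}),\qquad D_+\ge\gamma\big(\tfrac12(1+p_{00})-p_{\rm w}\big).\tag{B.12}$$

**Case 1: balanced start with $d\ll\sqrt n$, or $\mu<1/2$.** In (B.9) and (B.10) we now have $\sqrt d\,s_2\to\infty$. This gives the stated behavior of the unmixed classes and hypothesis 1 of Lemma 7. Hypothesis 2 holds because the limit law of $Y$ is symmetric and continuous.

On mixed pairs the signal cancels, so $\bar\sigma_+=\bar\sigma_-$ equals $m_{\rm bal}$ or $m_{\rm low}$. The corresponding values of $p_{00}$ are $1/4$ and $1/2$. By the upper bounds in Lemma 5 and by (B.11), both $\alpha_+$ and $\alpha_-$ have positive limits. This gives hypothesis 3.

**Case 2: balanced start with $d/\sqrt n$ bounded away from zero.** Let $\delta=b\sqrt d\,s_1$. By (B.1), $\delta\asymp_Pd/\sqrt n=o(\sqrt d)$. After two steps,
$$(X,Y)/(2t\sqrt d)\approx(x^1_z,\ x^2_y+\delta v_y).$$
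Consequently,
$$s_2=\tfrac14\,\mathbb E\big[F_\infty(x^1_z,x^2_y-\delta)-F_\infty(x^1_z,x^2_y+\delta)\big]\asymp_P1,$$
where the expectation is under the limit law with $\delta$ held fixed.

Since $m_2=0$, step 3 makes $Z$ of order $d$, with the correct sign, on unmixed pairs. On mixed pairs its root mean square is $O(\sqrt d)$. So hypotheses 1 and 2 hold.

If $d/\sqrt n\to\infty$, then $\delta\to\infty$. Class $(-,+)$ is in state $01$, and $p_{00}=1/2$. Thus $\bar\sigma_+\ge0\ge\bar\sigma_-$, and (B.11) gives hypothesis 3.

Otherwise, assumption (i) holds. We have $p_{00}=\mathbb P(x^1_z<0,\ x^2_y<\delta)\ge1/4$. Whatever the value of $Z$,
$$2p_{\rm w}\le\mathbb P\big(x^2_y-\delta>\max(0,x^1_z)\big)+\mathbb P\big(x^1_z>\max(0,x^2_y+\delta)\big)\le\tfrac34 .$$
By (B.12), $D_-\ge(5\gamma-3)/8>0$ and $D_+\ge\gamma/4$.

**Case 3: $\mu>1/2$.** Write $h_i=h_i(w)$. By (A.3), after step 4 the logits are $(h_z-\kappa_\pi,\ h_y-\kappa_\pi,\ h_z+h_y)$, up to exponentially small errors that we ignore. Lemma 2(c) gives $s_4\asymp_P\sqrt\rho$ and $m_4=o_P(\sqrt\rho)$.

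After step 5, on most pairs, $v_yY$ is positive and of order $d\sqrt\rho$. This is much larger than $\sqrt d$ and much smaller than $d$. Pairs with $v_y=1$ are in state $01$. Pairs with $v_y=-1$ are in states $00,10,11$ with frequencies $3/8,1/4,3/8$, for either value of $v_z$. Hence $m_5\to0$ and $s_5\to5/16$.

After step 6, hypotheses 1 and 2 hold, with $p_{00}=1/2$ and $p_{\rm w}=0$. By (B.12), hypothesis 3 holds whenever $\gamma>1/4$. This covers assumption (i).

Under assumption (iii), we show that
$$\max(m_5,0)=o_P(\sqrt\rho).\tag{B.13}$$
Given (B.13), $Y$ exceeds $Z$ by order $d\sqrt\rho$ on most pairs of class $(-,+)$ after step 6. That class is then in state $01$, and (B.11) gives hypothesis 3 for every $\gamma$.

To prove (B.13), we first bound $\|H\sigma^4\|_\infty$. Fix $i$, and let tildes denote quantities computed after deleting the edges from $i$ to other pairs. For $j$ in another pair, with partner $j'$, the log-odds of $j$ are $h_j+O(1)$ and are Lipschitz in $(h_j,h_{j'})$. Hence
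$$|(H\sigma^4)_i|\le|(H\tilde\sigma^4)_i|+\frac C{\sqrt d}\sum_j(A_{ij}+A_{ij'})e^{-|\tilde h_j|}.$$
The conditional mean of the last sum is at most $C\rho\sum_je^{-|h_j|}$, which is $O_P(\sqrt d)$ by Lemma 1(b). Bernstein's inequality and a union bound give $\|H\sigma^4\|_\infty=O_P(\sqrt{\log n})$.

Under (iii), $d\sqrt\rho\gg\sqrt{d\log n}$. So after step 5, on *every* pair, $v_yY$ exceeds $|X|+|Z|$ by order $d\sqrt\rho$. Therefore
$$m_5=\frac1N\sum_{\pi:\,v_y=-1}\Psi(h_z,h_y)+O_P(\rho),\qquad\Psi(x,x')=\frac{e^{x+x'}-1}{1+e^x+e^{x+x'}} .$$
By Lemma 1(c), this average is within $O_P(n^{-1/2})$ of its mean.

The fields $h_z,h_y$ are independent, and $\Psi$ is bounded and increasing in each argument. The Berry–Esseen theorem and Lemma 1(b) give
$$\mathbb E\Psi(h_z,h_y)=\Theta(\varepsilon v_z,\varepsilon v_y)+O(d^{-1/2}),\qquad0<\varepsilon=O_P(\sqrt\rho).$$
Here $\Theta(\xi_1,\xi_2)$ is the mean of
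$$1\{x'>0,\ x+x'>0\}-1\{x<0,\ x+x'<0\}$$
for independent normals $x,x'$ with means $\xi_1,\xi_2$ and variance one. The function $\Theta$ is smooth, vanishes at the origin, and increases in $\xi_2$. Thus
$$\Theta(\varepsilon,-\varepsilon)+\Theta(-\varepsilon,-\varepsilon)\le\Theta(\varepsilon,0)+\Theta(-\varepsilon,0)=O(\varepsilon^2).$$
So $m_5\le O_P(\rho+d^{-1/2})=o_P(\sqrt\rho)$, which proves (B.13).

**Exact recovery.** In all cases, Lemma 7 gives $\sigma^9,\sigma^{10},\sigma^{11}\approx v$. Work on the event that $\|H\|_{\rm op}\le C$ and $\|Hv\|_\infty=o(\sqrt d)$. By (A.1), every $\sigma$ within a small constant distance of $v$ satisfies
$$|h_i(\sigma)-2tbd\,v_i|\le tbd/4$$
at all but $Cn\|\sigma-v\|^2/d$ nodes.

If this bound holds at both nodes of a pair for each of the last three iterates, the true state of the pair wins by a margin of order $d$. So $e_k=\|\sigma^k-v\|^2$ satisfies
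$$e_k\le\frac Cd\max(e_{k-1},e_{k-2},e_{k-3})+e^{-cd},\qquad k\ge12 .$$
It follows that $e_k=o_P(d^{-2})$ uniformly over $k\ge15$. These iterates have $o_P(n/d^3)$ exceptional nodes. Since $d\ge n^{1/3}$, with high probability they have none. Hence $\|\sigma^k-v\|_\infty\le e^{-cd}$ for all $k\ge18$. ∎
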